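\documentclass[12pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality for\\ Bivariate Pseudo-Observation Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-observations allow generalized linear models to be fitted to censored outcomes.
\cite{TMB} extended the method to pairs of failure times, using either the Lin and Ying
estimator or the Dabrowska estimator of the joint survival function. Their main theorem
says that the estimated regression coefficients are consistent and asymptotically normal.
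We give a short proof of this theorem, with the same limiting covariance, that treats the
two estimators together. Both are built from bounded functions by finitely many
integrations and smooth operations, and this property is inherited by derivatives. A
telescoping sum then yields the second-order expansion of the pseudo-observations, and
differentiation along a mixture yields their conditional mean. No influence function is
computed, and no $p$-variation or empirical process theory is used. The failure times need
not be continuous.
\end{abstract}

{\bf keywords:} Censoring; Dabrowska estimator; Generalized estimating equations;
Jackknife; von Mises expansion.

\section{Introduction}\label{sec:intro}
Regression on pseudo-observations was introduced by \cite{AKR}. A censored response is
replaced by a jackknife pseudo-value of a nonparametric estimator, and a generalized
linear model is fitted to these values. Since every pseudo-value depends on the whole
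sample, the usual theory of estimating equations does not apply directly.

The large-sample theory was developed by \cite{GGS}, \cite{JM} and \cite{OPP} through
second-order von Mises expansions. The general theorems of \cite{OPP} require a norm in
which the empirical distribution converges quickly and the estimating functional has a
Lipschitz second Fr\'echet derivative. For the Kaplan--Meier and Aalen--Johansen
estimators, $p$-variation norms serve this purpose.

\cite{TMB} carried the method over to bivariate failure times, with the estimators of
\cite{LY} and \cite{Dab}. Theirs is the only proof of the bivariate theorem that we know.
It invokes the theorems of \cite{OPP}, drawing on the univariate case for smoothness and
rates without specifying a norm for functions of two time variables. It then derives the
influence function of each estimator and evaluates its conditional mean by separate
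counting process calculations.

Our proof does not need these steps. We write the logarithm of the Dabrowska cross-ratio
term as an ordinary integral over two observations. This places both estimators in a
class of bounded functionals that is closed under differentiation. For this class, one
first-order expansion, proved in a few lines, replaces the Banach space theory. The only
result of survival analysis that we import is the identity on which the estimators are
based: under independent censoring, the population version of the estimator is the
survival probability.

Several ingredients are borrowed. Our derivative is the linear functional derivative of
mean-field theory, and the martingale obtained by inserting the observations one at a time
follows \cite{JT}. The approximation of a pseudo-observation by a derivative is the
infinitesimal jackknife of \cite{PAO}; see also \cite{Bou}. Nor do we claim the idea of
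deducing the conditional mean of an influence function from consistency. We recall an
argument of this kind in the multistate work of \cite{OAP}, and \cite{YKT} give a related
general construction of pseudo-outcomes. The last step, from the expansion to the limit
law, is the $U$-statistic argument of \cite{JM} and \cite{OPP}. Our contribution is the
representation of the two estimators and the direct proof of the expansion that it permits.

\section{Methods}\label{sec:methods}
\subsection{The setting}\label{sec:setting}
Consider positive failure times $(T_1,T_2)$, positive censoring times $(C_1,C_2)$ and
covariates $Z\in\mathbb{R}^p$. Put $Y_j=T_j\wedge C_j$, $\Delta_j=I(T_j\le C_j)$ and
$X=(Y_1,\Delta_1,Y_2,\Delta_2)$. We observe independent copies $(X_i,Z_i)$,
$i=1,\ldots,n$, of $(X,Z)$. A point of the sample space $\mathcal X$ of $X$ is written
$x=(y_1,d_1,y_2,d_2)$, and $\delta_x$ is the unit mass at $x$. Let $F$ be the law of $X$,
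let $F_n=n^{-1}\sum_i\delta_{X_i}$, and let $F_n^{-i}$ be the empirical law with $X_i$
left out.

Fix $t=(t_1,t_2)\in[0,\infty)^2$ and write
\begin{gather*}
\theta=P(T_1>t_1,T_2>t_2),\qquad S(t\mid z)=P(T_1>t_1,T_2>t_2\mid Z=z),\\
R=\{x:y_1>t_1,\ y_2>t_2\}.
\end{gather*}
We work under the following assumption.
\begin{itemize}
\item[(C1)] $(C_1,C_2)$ is independent of $(T_1,T_2,Z)$, and $F(R)>0$. For the Lin and Ying
estimator, also $C_1=C_2=C$, and the laws of $C$ and $T_1\vee T_2$ have no common atom.
\end{itemize}
The last clause holds if $C$ is continuous, as it is in the proof of \cite{TMB}. It can be
dropped if the customary rule for ties is used (Section~\ref{sec:discussion}).

\subsection{The two estimators of the bivariate survival function}\label{sec:estimators}
Each estimator has the form $\hat\theta=\phi(F_n)$, where $\phi(Q)$ is defined for every
probability measure $Q$ on $\mathcal X$ with $Q(R)>0$. The convention adopted when
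$Q(R)=0$ is immaterial. Recall that a finite signed measure $\nu$ whose point masses
exceed $-1$ has the product integral
\begin{equation}\label{eq:prodint}
\prod(1+d\nu)=\exp\Big(\int d\nu^c\Big)\prod_w\big(1+\nu\{w\}\big),
\end{equation}
where $\nu^c$ is its atomless part. Put $y_0=y_1\vee y_2$, $d_0=1-d_1d_2$ and
$t_0=t_1\vee t_2$. The Kaplan--Meier functionals for $C$, $T_1$ and $T_2$ are
\[
\chi_j(Q)=\prod_{(0,t_j]}(1-d\Lambda_j),\qquad
\Lambda_j(du)=\frac{Q(y_j\in du,\,d_j=1)}{Q(y_j\ge u)},\qquad j=0,1,2.
\]

(1) The Lin and Ying functional is $\phi(Q)=Q(R)/\chi_0(Q)$.

(2) The Dabrowska functional is $\phi(Q)=\chi_1(Q)\chi_2(Q)\Gamma(Q)$. Here
$\Gamma(Q)=\prod(1+dL)$, taken over $(0,t_1]\times(0,t_2]$, with
\begin{equation}\label{eq:L}
L(du,dv)=\frac{\Lambda_{11}(du,dv)-\Lambda_{10}(du,v^-)\Lambda_{01}(u^-,dv)}
{[1-\Lambda_{10}(\{u\},v^-)]\,[1-\Lambda_{01}(u^-,\{v\})]},
\end{equation}
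and
\begin{align*}
\Lambda_{11}(du,dv)&=Q(y_1\in du,\,y_2\in dv,\,d_1=d_2=1)/Q(y_1\ge u,\,y_2\ge v),\\
\Lambda_{10}(du,v^-)&=Q(y_1\in du,\,y_2\ge v,\,d_1=1)/Q(y_1\ge u,\,y_2\ge v),\\
\Lambda_{01}(u^-,dv)&=Q(y_1\ge u,\,y_2\in dv,\,d_2=1)/Q(y_1\ge u,\,y_2\ge v).
\end{align*}

Both functionals are Fisher consistent. That is, if $Q$ is the law of the data generated
by \emph{any} failure times $(T_1,T_2)$ and independent censoring times as in (C1), with
$Q(R)>0$, then
\begin{equation}\label{eq:fisher}
\phi(Q)=P(T_1>t_1,T_2>t_2).
\end{equation}
In case (1), $\Lambda_0$ is the hazard measure of $C$, so $\chi_0(Q)=P(C>t_0)$, while
$Q(R)=P(T_1>t_1,T_2>t_2)P(C>t_0)$. In case (2), the censoring probabilities cancel from
every hazard, and \eqref{eq:fisher} is the representation of an arbitrary bivariate
survival function by its hazards due to \cite{Dab}; see also \cite{GLW}.

The first and second order influence functions are the one-sided derivatives
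\begin{align*}
\dot\phi(x)&=\partial_s\,\phi\{F+s(\delta_x-F)\}\big|_{s=0},\\
\ddot\phi(x,x')&=\partial_{s'}\partial_s\,\phi\{F+s(\delta_x-F)+s'(\delta_{x'}-F)\}\big|_{s=s'=0}.
\end{align*}
In the notation of \cite{TMB}, they are $\phi'_F(\delta_x-F)$ and
$\phi''_F(\delta_x-F,\delta_{x'}-F)$. Their existence is part of the proof.

\subsection{Regression on the pseudo-observations}\label{sec:regression}
\begin{definition}
The pseudo-observations are $\hat\theta_i=n\phi(F_n)-(n-1)\phi(F_n^{-i})$, $i=1,\ldots,n$.
\end{definition}
For a link function $g$, let $\mu(\beta;z)=g^{-1}(\beta_0+\sum_{j=1}^p\beta_jz_j)$. For a
working variance $V(\beta;z)$, define the column vector
$A(\beta;z)=\partial_\beta\mu(\beta;z)/V(\beta;z)$. The coefficients are estimated by solving
\begin{equation}\label{eq:GEE}
U_n(\beta)\equiv\frac1n\sum_{i=1}^nA(\beta;Z_i)\{\hat\theta_i-\mu(\beta;Z_i)\}=0.
\end{equation}

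\subsubsection{Theoretical properties}\label{sec:theory}
For their regularity conditions, \cite{TMB} refer to Theorem~3.4 of \cite{OPP}. We need
only the usual conditions on the regression model, in the following form. Nothing is
assumed about the smoothness of $\phi$ or about its influence function.
\begin{itemize}
\item[(C2)] $S(t\mid Z)=\mu(\beta^*;Z)$ almost surely, for some $\beta^*$.
\item[(C3)] In a neighborhood of $\beta^*$, the functions $\mu$ and $A$ are continuously
differentiable in $\beta$, and $|\partial_\beta A|$ and $|\partial_\beta(A\mu)|$ are
bounded by an integrable function $G(Z)$.
\item[(C4)] $E|A(\beta^*;Z)|^2<\infty$, and
$M=E[A(\beta^*;Z)\,\partial_\beta\mu(\beta^*;Z)^T]$ is nonsingular.
\end{itemize}
The matrix $M$ is symmetric. For the logit link with $V=1$, (C3) and (C4) hold whenever
$Z$ has a finite nonsingular covariance matrix.

\begin{theorem}[\citealt{TMB}]\label{thm}
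Let $\phi$ be the Lin and Ying functional or the Dabrowska functional, and assume
(C1)--(C4). There is a closed ball centered at $\beta^*$ in which, with probability tending
to one, Equation~\eqref{eq:GEE} has exactly one solution $\hat\beta$. Moreover,
$\hat\beta\to\beta^*$ in probability and
\[
\sqrt n(\hat\beta-\beta^*)\xrightarrow{d}N(0,M^{-1}\Sigma M^{-1}),
\]
where, with $h_1(x)=E[A(\beta^*;Z)\ddot\phi(x,X)]$,
\[
\Sigma=\operatorname{Var}\Big[A(\beta^*;Z)\{\theta+\dot\phi(X)-\mu(\beta^*;Z)\}+h_1(X)\Big].
\]
\end{theorem}

In particular, the conclusion applies to the solution of \eqref{eq:GEE} when it is unique,
and to every consistent choice of solution when it is not. Appendix~A contains the
complete proof.

\section{Discussion}\label{sec:discussion}
The proof uses two facts about the estimator: it can be written with integrals and smooth
operations (Lemma~\ref{lem:estimators}), and it satisfies \eqref{eq:fisher}. It therefore
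covers some variants without further work. For finitely many time points,
Propositions~\ref{prop:expansion} and \ref{prop:mean} hold in each coordinate, and
Section~\ref{sec:conclusion} applies with a matrix $A$. If $C$ and $T_1\vee T_2$ share atoms,
one removes the observations with $y_0=u$ and $d_0=0$ from the risk set of $\Lambda_0$ at
$u$. The risk set becomes $\{C\ge u,\ T_1\vee T_2>u\}$, so \eqref{eq:fisher} holds for every
law of $C$. It still contains $R$, so the proof of Lemma~\ref{lem:estimators} also applies.

The limitations of the original theorem remain. Censoring must be independent of the
covariates, and the time points must be fixed in advance. We also do not treat implicitly
defined estimators of the joint survival function, such as that of \cite{ELL}. For
simulations, data analyses and variance estimation, see \cite{TMB}.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
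\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section{}
This appendix proves Theorem~\ref{thm}. Section~\ref{sec:elementary} introduces a class of
functionals, and Section~\ref{sec:functionals} shows that it contains both estimators.
Section~\ref{sec:expansion} expands the pseudo-observations, Section~\ref{sec:mean} finds
the conditional mean of the leading term, and Section~\ref{sec:conclusion} solves the
estimating equation. The letter $K$ denotes a finite constant that may change between
occurrences. It does not depend on $n$ or on the arguments of the functional at hand.

\subsection{Elementary functionals}\label{sec:elementary}
We consider real functions $\psi(Q;\xi)$, where $Q$ ranges over all probability measures
on $\mathcal X$ and $\xi$ is a finite, possibly empty, list of variables in $\mathcal X$.
The list $\xi$ is often suppressed.

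\begin{definition}
The \emph{elementary} functionals are those obtained in finitely many steps from the
following rules.
\begin{itemize}
\item[(E1)] A bounded measurable function of $\xi$ alone is elementary.
\item[(E2)] If $\psi_1,\ldots,\psi_N$ are elementary and $f\in C^\infty(\mathbb R^N)$, then
$f(\psi_1,\ldots,\psi_N)$ is elementary.
\item[(E3)] If $\psi(Q;\xi,x)$ is elementary, so are $\int\psi(Q;\xi,x)\,F(dx)$ and
$\int\psi(Q;\xi,x)\,Q(dx)$.
\end{itemize}
\end{definition}
By induction, an elementary functional is bounded uniformly in $(Q,\xi)$. If $Q$ depends
measurably on the sample, it is also jointly measurable in the sample and $\xi$.

\begin{lem}\label{lem:derivative}
For every elementary $\psi$ there is an elementary $D\psi$, with one more variable $a$,
such that whenever $Q$ and $Q+\eta$ are probability measures,
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\psi(Q+s\eta)=\int D\psi(Q+s\eta;a)\,\eta(da),\qquad 0\le s\le1.
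\end{equation}
Moreover, with $\norm{\eta}$ the total variation of $\eta$,
\begin{equation}\label{eq:taylor}
\Big|\psi(Q+\eta)-\psi(Q)-\int D\psi(Q;a)\,\eta(da)\Big|\le K\norm{\eta}^2.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:derivative}]
We use induction on the construction. For (E1) the derivative is $0$. For (E2) the chain
rule gives $\sum_j\partial_jf(\psi_1,\ldots,\psi_N)D\psi_j$. For the two integrals in (E3)
the derivatives are, respectively,
\[
\int D\psi(Q;x,a)\,F(dx)\qquad\text{and}\qquad\psi(Q;a)+\int D\psi(Q;x,a)\,Q(dx),
\]
the latter by the product rule. Differentiation under the integral sign and Fubini's
theorem are justified because $D\psi$ is bounded. All these expressions are elementary,
which proves \eqref{eq:derivative}. Using \eqref{eq:derivative} twice bounds the second
derivative of $s\mapsto\psi(Q+s\eta)$ by $\sup|DD\psi|\,\norm{\eta}^2$, and Taylor's
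formula gives \eqref{eq:taylor}.
\end{proof}

\subsection{The estimating functionals of the two estimators}\label{sec:functionals}
Put $c=F(R)/2>0$.

\begin{lem}\label{lem:estimators}
For either estimator, $\phi$ agrees with an elementary functional on $\{Q:Q(R)\ge c\}$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:estimators}]
Let $\ell(s)=(\log s)/(s-1)$, with $\ell(1)=1$. This function is smooth on $(0,\infty)$,
and \eqref{eq:prodint} says that
\begin{equation}\label{eq:logprod}
\log\prod(1+d\nu)=\int\ell(1+\nu\{w\})\,\nu(dw).
\end{equation}
For $j=0,1,2$ and $k,m\in\{0,1\}$, define
\begin{gather*}
e_{jk}(u;x)=I(y_j\ge u)-k\,d_jI(y_j=u),\\
q_{jk}(u)=\int e_{jk}(u;x)\,Q(dx),\qquad
r_{km}(u,v)=\int e_{1k}(u;x)\,e_{2m}(v;x)\,Q(dx).
\end{gather*}
For $u\le t_j$, the function $e_{jk}(u;\cdot)$ is the indicator of a set containing $R$.
Thus, if $Q(R)\ge c$, then $q_{jk}\in[c,1]$ on $(0,t_j]$ and $r_{km}\in[c,1]$ on
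$(0,t_1]\times(0,t_2]$. Since $1-\Lambda_j\{u\}=q_{j1}(u)/q_{j0}(u)$,
Equation~\eqref{eq:logprod} gives
\begin{equation}\label{eq:logKM}
\log\chi_j(Q)=-\int\frac{d_jI(y_j\le t_j)}{q_{j0}(y_j)}\,
\ell\Big(\frac{q_{j1}(y_j)}{q_{j0}(y_j)}\Big)\,Q(dx).
\end{equation}

Next, multiply the numerator and denominator of \eqref{eq:L} by $r_{00}^2$. The
denominator becomes $r_{10}r_{01}$, and the numerator becomes
\begin{multline*}
Q(y_1\in du,\,y_2\in dv,\,d_1=d_2=1)\;Q(y_1'\ge u,\,y_2'\ge v)\\
-Q(y_1\in du,\,y_2\ge v,\,d_1=1)\;Q(y_1'\ge u,\,y_2'\in dv,\,d_2'=1),
\end{multline*}
where the primes refer to a second observation $x'$. In both terms, $(u,v)$ is the point
$w=(y_1\wedge y_1',\,y_2\wedge y_2')$. On $(0,t_1]\times(0,t_2]$, the numerator is therefore
the image of the measure $\kappa(x,x')Q(dx)Q(dx')$ under $(x,x')\mapsto w$, where
\[
\kappa(x,x')=I(w_1\le t_1,\,w_2\le t_2)\;d_1I(y_1\le y_1')\,
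\{d_2I(y_2\le y_2')-d_2'I(y_2'\le y_2)\}.
\]
The mass of the numerator at a single point is
\[
(r_{00}-r_{10}-r_{01}+r_{11})r_{00}-(r_{00}-r_{10})(r_{00}-r_{01})=r_{00}r_{11}-r_{10}r_{01}.
\]
Hence $1+L\{w\}=r_{00}r_{11}/(r_{10}r_{01})$, and \eqref{eq:logprod} gives
\begin{equation}\label{eq:logGamma}
\log\Gamma(Q)=\iint\frac{\kappa(x,x')}{r_{10}(w)r_{01}(w)}\,
\ell\Big(\frac{r_{00}(w)r_{11}(w)}{r_{10}(w)r_{01}(w)}\Big)\,Q(dx)\,Q(dx').
\end{equation}

By (E1) and (E3), $q_{jk}(y_j)$ and $r_{km}(w)$ are elementary functionals of $(Q;x,x')$.
If $Q(R)\ge c$, all denominators and all arguments of $\ell$ in \eqref{eq:logKM} and
\eqref{eq:logGamma} are at least $c^2$ wherever the indicators are nonzero. Replace $1/s$
and $\ell(s)$ by smooth functions on $\mathbb R$ that agree with them on $[c^2,\infty)$.
Both integrals become elementary, and they are unchanged when $Q(R)\ge c$. Finally, $\phi$
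is $Q(R)\exp(-\log\chi_0)$ or $\exp(\log\chi_1+\log\chi_2+\log\Gamma)$, and (E2) applies.
\end{proof}

With probability tending to one, $F_n(R)\ge c+1/n$, and then $F_n^{-i}(R)\ge c$ for all $i$.
On this event, replacing $\phi$ by the elementary functional changes no
pseudo-observation. The replacement does not affect $\phi(F)=\theta$, $\dot\phi$ or
$\ddot\phi$ either. \emph{From now on we therefore take $\phi$ to be elementary.} It
satisfies \eqref{eq:fisher} whenever $Q(R)\ge c$.

By Lemma~\ref{lem:derivative}, $\phi\{F+s(\delta_x-F)+s'(\delta_{x'}-F)\}$ has bounded
partial derivatives of all orders for $s,s'\in[0,1/4]$. So the influence functions exist,
$\ddot\phi$ is symmetric, and
\begin{equation}\label{eq:IF}
\begin{aligned}
\dot\phi(x)&=\int D\phi(F;a)\,(\delta_x-F)(da),\\
\ddot\phi(x,x')&=\iint DD\phi(F;a,b)\,(\delta_x-F)(da)\,(\delta_{x'}-F)(db).
\end{aligned}
\end{equation}
Both are bounded, and both integrate to zero against $F$ in each argument.

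\subsection{The expansion of the pseudo-observations}\label{sec:expansion}
For an elementary $\psi$, define
\[
\psi^\circ(Q;\xi,x)=D\psi(Q;\xi,x)-\int D\psi(Q;\xi,a)\,F(da).
\]
This functional is again elementary, and $\int\psi^\circ(Q;\xi,x)F(dx)=0$ for every $Q$.
We write $\norm{\cdot}_2$ for the $L^2$ norm of a random variable.

\begin{lem}\label{lem:linear}
If $\psi$ is elementary, then for all $n$ and $\xi$,
\[
\Big\lVert\psi(F_n;\xi)-\psi(F;\xi)-\frac1n\sum_{i=1}^n\psi^\circ(F;\xi,X_i)\Big\rVert_2\le\frac Kn.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The measures $Q_j=F+n^{-1}\sum_{i\le j}(\delta_{X_i}-F)$ are probability measures, with
$Q_0=F$ and $Q_n=F_n$. Consecutive ones differ by at most $2/n$ in total variation.
Summing \eqref{eq:taylor} over the first $j\le n$ steps gives
\begin{equation}\label{eq:telescope}
\Big|\psi(Q_j)-\psi(F)-\frac1n\sum_{i\le j}\psi^\circ(Q_{i-1};X_i)\Big|\le\frac Kn.
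\end{equation}
The $i$th summand is bounded and has mean zero given $X_1,\ldots,X_{i-1}$. The summands
are thus orthogonal, and
\begin{equation}\label{eq:rootn}
\norm{\psi(Q_j;\xi)-\psi(F;\xi)}_2\le Kn^{-1/2}\qquad\text{for all $j\le n$ and all $\xi$.}
\end{equation}
This holds for every elementary functional, in particular for $\psi^\circ$. As $X_i$ is
independent of $Q_{i-1}$, we may condition on $X_i$ and use \eqref{eq:rootn} to see that
\[
\varepsilon_i=\psi^\circ(Q_{i-1};X_i)-\psi^\circ(F;X_i)
\]
satisfies $\norm{\varepsilon_i}_2\le Kn^{-1/2}$. Each $\varepsilon_i$ also has mean zero
given $X_1,\ldots,X_{i-1}$, so $\norm{n^{-1}\sum_i\varepsilon_i}_2\le K/n$. Combine this
with \eqref{eq:telescope} for $j=n$.
\end{proof}

\begin{prop}\label{prop:expansion}
Let $W_i=\theta+\dot\phi(X_i)$. For $n\ge2$,
\[
\hat\theta_i=W_i+\frac1{n-1}\sum_{j\ne i}\ddot\phi(X_i,X_j)+\rho_{ni},\qquad
E[\rho_{ni}^2\mid X_i,Z_i]\le\frac K{n^2}.
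\]
In particular, $E[(\hat\theta_i-W_i)^2\mid X_i,Z_i]\le K/n$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Consider the elementary functional
\[
\psi(Q;x)=\phi(Q)+D\phi(Q;x)-\int D\phi(Q;a)\,Q(da).
\]
We have $\hat\theta_i=\phi(F_n^{-i})+n\{\phi(F_n)-\phi(F_n^{-i})\}$ and
$F_n-F_n^{-i}=(\delta_{X_i}-F_n^{-i})/n$. Hence \eqref{eq:taylor} gives
\[
|\hat\theta_i-\psi(F_n^{-i};X_i)|\le K/n.
\]
When $\psi$ is differentiated by the rules in the proof of Lemma~\ref{lem:derivative}, two
terms $D\phi(Q;b)$ cancel, leaving
$D\psi(Q;x,b)=\int DD\phi(Q;a,b)(\delta_x-Q)(da)$. By \eqref{eq:IF},
\[
\psi(F;x)=\theta+\dot\phi(x),\qquad \psi^\circ(F;x,x')=\ddot\phi(x,x').
\]
Now condition on $(X_i,Z_i)$ and apply Lemma~\ref{lem:linear}, with $\xi=X_i$, to the other
$n-1$ observations. This proves the expansion. The last assertion follows because, given
$(X_i,Z_i)$, the terms $\ddot\phi(X_i,X_j)$ are independent, bounded and centered.
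\end{proof}

\subsection{The conditional expectation of the influence function}\label{sec:mean}
\begin{prop}\label{prop:mean}
Almost surely, $E[\theta+\dot\phi(X)\mid Z]=S(t\mid Z)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Let $F_z$ be the law of $X$ given $Z=z$, and let $0\le s\le1/2$. Draw $(T_1,T_2)$ from its
conditional law given $Z=z$ with probability $s$, and from its marginal law otherwise.
Censor it by an independent copy of $(C_1,C_2)$. By (C1), for almost every $z$ the
resulting data have the law $(1-s)F+sF_z$, which gives $R$ mass at least $c$. In the Lin
and Ying case, the condition on atoms is also inherited for almost every $z$, since $C$ has
at most countably many atoms. Therefore \eqref{eq:fisher} yields
\[
\phi\{F+s(F_z-F)\}=(1-s)\theta+sS(t\mid z).
\]
Differentiate at $s=0$. By \eqref{eq:derivative} and \eqref{eq:IF}, the left side gives
$\int D\phi(F;a)(F_z-F)(da)=\int\dot\phi\,dF_z$, and the right side gives
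$S(t\mid z)-\theta$.
\end{proof}

\subsection{Conclusion}\label{sec:conclusion}
\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{The estimating function at $\beta^*$.}
Write $A_i=A(\beta^*;Z_i)$ and $\mu_i=\mu(\beta^*;Z_i)\in[0,1]$. By \eqref{eq:IF}, $h_1$ is
bounded and $Eh_1(X)=0$. For $i\ne j$, the square integrable vector
\[
\zeta_{ij}=A_i\ddot\phi(X_i,X_j)-h_1(X_j)
\]
has mean zero given $(X_i,Z_i)$, and also given $(X_j,Z_j)$. Terms with different index
sets $\{i,j\}$ are thus orthogonal, so $E|\sum_{i\ne j}\zeta_{ij}|^2\le Kn^2$.
Proposition~\ref{prop:expansion} gives $E|A_i\rho_{ni}|\le K/n$, and hence
\[
U_n(\beta^*)=\frac1n\sum_{i=1}^n\{A_i(W_i-\mu_i)+h_1(X_i)\}+O_P(n^{-1}).
\]
The summands are i.i.d.\ with finite covariance $\Sigma$. They have mean zero by
Proposition~\ref{prop:mean} and (C2). Consequently,
$\sqrt n\,U_n(\beta^*)\xrightarrow{d}N(0,\Sigma)$.

\emph{The Jacobian.}
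On a closed ball centered at $\beta^*$ on which (C3) holds,
\[
U_n'(\beta)=\frac1n\sum_{i=1}^n
\{\hat\theta_i\,\partial_\beta A(\beta;Z_i)-\partial_\beta(A\mu)(\beta;Z_i)\}.
\]
Replacing $\hat\theta_i$ by $W_i$ changes this by at most
$n^{-1}\sum_iG(Z_i)|\hat\theta_i-W_i|$, whose mean is $O(n^{-1/2})$ by
Proposition~\ref{prop:expansion}. What remains is an average of i.i.d.\ continuous
functions on a compact set, with an integrable bound. By the uniform law of large numbers
\citep{Jen}, it converges uniformly to its mean $J(\beta)$, which is continuous. Thus
$U_n'\to J$ uniformly in probability. By Proposition~\ref{prop:mean},
\[
J(\beta^*)=E[(W_1-\mu_1)\,\partial_\beta A(\beta^*;Z_1)]-M=-M.
\]

\emph{The solution.}
Shrink the ball to a ball $B$, of radius $r>0$, on which $I+M^{-1}J(\beta)$ has operator
norm at most $1/4$. With probability tending to one, $|M^{-1}U_n(\beta^*)|\le r/2$ and the
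map $\beta\mapsto\beta+M^{-1}U_n(\beta)$ is Lipschitz on $B$ with constant $1/2$. The map is
then a contraction of $B$ into itself. Its fixed point $\hat\beta$ is the only solution of
\eqref{eq:GEE} in $B$, and
\[
|\hat\beta-\beta^*|\le2|M^{-1}U_n(\beta^*)|=O_P(n^{-1/2}).
\]
Integrating $U_n'$ along the segment from $\beta^*$ to $\hat\beta$ gives
$0=U_n(\beta^*)-\{M+o_P(1)\}(\hat\beta-\beta^*)$. Therefore
\[
\sqrt n(\hat\beta-\beta^*)=M^{-1}\sqrt n\,U_n(\beta^*)+o_P(1)
\xrightarrow{d}N(0,M^{-1}\Sigma M^{-1}).\qedhere
\]
\end{proof}

\end{document}
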